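# How Much Widening Buys Constant-Time Loading of Shallow D-Dimensional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Judd showed that a shallow 1-dimensional network handles uniformly random tasks of fixed size in constant expected parallel time. But cortex is not 1-dimensional, and a wide network can almost never perform such a task. We ask what it takes to load *every* performable task that quickly, in any dimension $D$. Time counts rounds of communication between neighbouring processors, with free computation and unrestricted messages. Processors know their positions and may share random bits.

Suppose each hidden node is replaced by $k$ copies. For $k\le D$, we give an algorithm under which a processor is still unsettled after $r$ rounds with probability $O(r^{1-k})$. We prove a matching lower bound for a specially constructed Boolean architecture of depth 3 with a random teacher. Thus constant expected time per processor can be guaranteed exactly when $k\ge\min(3,D+1)$. Constant time for all processors can be guaranteed exactly when $k\ge D+1$.

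## 1 Introduction

Shallow networks, whose depth stays fixed while their width grows, were proposed in [Jud90] as a model of cortex. Loading them takes linear serial time in one dimension and is NP-complete in two [Jud88, Jud90]. In [Jud92] each position of a 1-dimensional network receives its own processor, and the expected time for a processor to finish is shown to be independent of the width.

That result concerns uniformly random tasks of fixed size. Its proof waits for a stretch of constant responses that cuts the network in two. The responses of a teacher need not contain such a stretch, and no bounded patch can cut a sheet. So the motivating question remains: can a cortex-like network acquire whatever it is able to represent, in a time that does not grow with its size?

We show that it can if it has spare nodes, and we determine how many. The task is one that some architecture can perform, and the learner has $k$ copies of each of its hidden nodes. The table gives the optimal expected number of rounds for the hardest architectures on a lattice of side $n$, in the model of section 2.2.

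| copies | average processor | slowest processor |
|---|---|---|
| $k=1$ | $\Theta(n)$ | $\Theta(n)$ |
| $k=2\le D$ | $\Theta(\log n)$ | $\Theta(n)$ |
| $3\le k\le D$ | $O(1)$ | $\Theta(n)$ |
| $k\ge D+1$ | $O(1)$ | $O(1)$ |

On a sheet, three copies give constant time everywhere, while two cannot guarantee it even on average. The upper bounds also cover real weights, inexact fits and noisy data, the three extensions left open in [Jud92].

Several ingredients have a history. Blum and Rivest [BR92] observed that enlarging a network can make training easier. The last row of the table follows from the classical covering of space by $D+1$ shifted grids (see [Gro93]). A similar colouring is used in [HLB+24] to learn shallow quantum circuits at increased depth. Our geometry for $k=2$ is a version of the nested "toast" of [HSW17, GR21], which Grebík and Rozhoň construct with tail $r^{-1+o(1)}$ without using coordinates. They also exhibit particular labelling problems with other integer tail exponents. What is new here, to our knowledge, is the covering for $3\le k\le D$, the matching lower bounds, and the proof that no other use of the spare nodes can do better.

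## 2 Shallow D-Dimensional Loading

### 2.1 Loading

The *sites* are the points of $V=\{0,\dots,n-1\}^D$. An *architecture* $A$ is a directed acyclic graph of input, hidden and output nodes, each placed at a site. Outputs have no outgoing wires. The *cone* of an output consists of that output and all nodes with a path to it.

A family of architectures, one for each $n$, is *shallow $D$-dimensional* if there are constants $w$ and $\rho\ge1$ such that each site has at most $w$ nodes and each cone lies within $\ell_\infty$ distance $\rho$ of its output.

A *configuration* assigns to every non-input node a member of a *node function set*. We assume this set is closed under adding arguments that are ignored, as happens when weights may be zero. A *task* is a list of $t$ stimulus-response pairs. A configuration *loads* the task if it maps each stimulus to its response.

The *widening* $A^{(k)}$ has $k$ copies of each hidden node, at the same site. Inputs and outputs are not duplicated. Wherever $A$ has a wire, every copy of its source is wired to every copy of its target. Our problem is parameterized by the family, the node function set and $k$.

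**Widened Loading:**
Instance: An integer $n$, and a task that some configuration of $A$ loads.
Objective: Find a configuration of $A^{(k)}$ that loads the task.

For the upper bound we allow more. Data and node values may be real, and the task is arbitrary. Each output has a *loss* determined by its $t$ values and its $t$ desired responses, and the loss of a configuration is the sum over outputs. We assume that the summed loss of any set of outputs attains its minimum. Counting errors is one such loss, and it gives back Widened Loading.

### 2.2 Model of Computation

Each site has a processor. It knows the architecture, its own position, and the entries of the task belonging to its own input and output nodes. Processors may share random bits that are independent of the task.

In one round each processor exchanges messages with its lattice neighbours. Computation is free, as in [Jud92]. Messages are unrestricted, as in [Lin92], so time measures the distance information travels, like the domination distance of [Jud92]. Section 6 treats bounded messages.

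After every round a processor holds functions for the nodes at its site $v$. Its *settling time* $T(v)$ is the least $r$ such that these never change after round $r$. A run *succeeds* if every processor settles and the final configuration loads the task. Processors need not know that they have settled, so the lower bound also covers iterative learning rules that never stop.

### 2.3 Question and Approach

We shall establish the following.

**Claim 1** *In this model, Widened Loading can be solved with constant expected settling time at every site, for all shallow $D$-dimensional families, if and only if $k\ge\min(3,D+1)$. All settling times can be bounded by a constant, for all such families, if and only if $k\ge D+1$.*

**Theorem 2** *For every shallow $D$-dimensional family and every $k\ge1$, there is an algorithm that, on every task, configures $A^{(k)}$ with loss at most the minimum loss of $A$. If $k\ge D+1$, then $T(v)\le c$ for all $v$. If $k\le D$, then $T(v)\le Dn$ and*
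$$\Pr[T(v)>r]\le c\,r^{1-k}\qquad\text{for all } v \text{ and all } r\ge1 .$$
*The probability is over the shared random bits, and $c$ depends only on $D$ and $\rho$.*

**Theorem 3** *Let the node functions be Boolean and include all conjunctions and disjunctions of literals. For every $D$ there is a shallow $D$-dimensional family $H$ of depth 3, and a random teacher configuration determined by independent labels at the sites, with the following property. Let the stimuli be either*

*(a) a certain fixed list whose length is bounded independently of $n$, or*

*(b) $t\ge c_D\log n$ independent uniformly random strings,*

*and let the responses be the teacher's. If $1\le k\le D$, then every algorithm that loads this task into $H^{(k)}$ with probability at least $1-2^{-D-2}$ satisfies*
$$\frac1{n^D}\sum_{v}\Pr[T(v)>r]\ \ge\ \frac{r^{1-k}}{2\cdot20^k}\qquad\text{for all integers }1\le r\le n/5 .$$
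*For each such $r$, also $\Pr[\max_v T(v)>r]\ge2^{-k-1}$.*

Theorem 3 applies to both node function sets studied in [Jud92], the linearly separable functions and all Boolean functions. Its last statement gives the lower bounds for the slowest processor. Summing the tail bounds over $r$ gives the rest of the table, and claim 1 follows.

For theorem 2 we reduce loading to a covering problem that does not involve the task. For theorem 3 we show that $k$ copies of a node of $H$, however they are programmed, can serve at most $k$ local solutions. A topological argument then finds a slow processor on the boundary of every large $k$-dimensional cube.

## 3 Cone Covering

**Cone Covering:**
Instance: Integers $n$, $\rho$ and $k$.
Objective: Find $k$ partitions of $V$ into *regions* such that every $\ell_\infty$ ball of radius $\rho$ in $V$ lies inside a single region of some partition.

**Lemma 4** *Given a cone covering known to all processors, $A^{(k)}$ can be configured with loss at most the minimum loss of $A$. The time $T(v)$ is at most the largest $\ell_1$ diameter of the $k$ regions containing $v$.*

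**Proof**: Assign each output to one partition and one region of it that contains the output's cone. For each region $S$ of each partition, choose by a fixed rule a configuration $F_S$ of $A$ minimizing the summed loss of the outputs assigned to $S$. This uses only data located in $S$, so every processor of $S$ can compute $F_S$ within the stated time.

Copy $j$ of a hidden node listens only to copy $j$ of its hidden predecessors, and to its input predecessors. It takes its function from $F_S$, where $S$ is the region of partition $j$ containing its site. An output assigned to region $S$ of partition $j$ does the same.

Each output then behaves exactly as it does under its $F_S$. The outputs assigned to $S$ incur no more loss in total than they do under an optimal configuration of $A$. Sum over the regions. □

**Lemma 5** *Let $g:V\to\mathbb Z^D$ satisfy $\|g(u)-g(v)\|_\infty\le\|u-v\|_\infty$, and suppose each vector $g(v)$ has at most $k-1$ distinct entries. Put $B=2k\rho$. For $0\le j<k$, partition $V$ into the connected components of the level sets of*
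$$\lambda_j(v)=\Big(\Big\lfloor\frac{g_i(v)+2\rho j}{B}\Big\rfloor\Big)_{i=1}^D .$$
*These partitions form a cone covering.*

**Proof**: Say that an integer $x$ *spoils* $j$ if $\lfloor(y+2\rho j)/B\rfloor$ is not constant for $x-\rho\le y\le x+\rho$. This requires one of $x-\rho+1,\dots,x+\rho$ to be congruent to $-2\rho j$ modulo $B$. Exactly one of these integers is a multiple of $2\rho$, so $x$ spoils only one $j$.

Hence some $j$ is spoiled by no entry of $g(u)$. For this $j$, the map $\lambda_j$ is constant on the ball of radius $\rho$ around $u$, and that ball is connected. □

With $k=D+1$ we can take $g(v)=v$ and obtain the classical shifted grids. For $2\le k\le D$ we need a map with fewer distinct entries, most of whose regions are still small.

Define words of integers by
$$W_0=(0),\qquad W_\ell=(\ell)\,W_{\ell-1}\,(\ell)\,W_{\ell-1}\,(\ell).$$
These record the heights visited on a tour around a binary tree. Consecutive entries differ by 1. The word $W_\ell$ has length $2^{\ell+2}-3$ and contains the value $j$ at most $3\cdot2^{\ell-j}$ times. A block of consecutive entries of $W_\ell$ that are all at most $b$ also occurs in $W_b$. This gives the following fact.

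> (∗) A block whose entries are all at most $b$ has fewer than $2^{b+2}$ entries, and at most $6\cdot2^{b-a}$ of them are at least $a$.

Fix $L$ with $|W_L|\ge2n$. Independently for each axis $i$, let $h_i(0),\dots,h_i(n-1)$ be the block of $W_L$ at a uniformly random offset. There are at least $2^L$ possible offsets, so for every $x$ and $\ell$,
$$\Pr[h_i(x)\ge\ell]\le6\cdot2^{-\ell}.\tag{1}$$
Let $m(v)$ be the $(k-1)$-th largest of $h_1(v_1),\dots,h_D(v_D)$, counted with multiplicity, and set
$$g_i(v)=\max\{h_i(v_i),\,m(v)\}.$$
Order statistics are 1-Lipschitz in the $\ell_\infty$ norm, and at most $k-2$ entries of $g(v)$ differ from $m(v)$. So lemma 5 applies. Note that $m(v)=\min_i g_i(v)$.

**Lemma 6** *For this $g$, a region $S$ containing $v$ projects onto at most $3\cdot2^{B+m(v)}$ consecutive points of each axis. Moreover $|S|=O(2^{(D-k+1)m(v)})$, with a constant depending only on $D$ and $\rho$.*

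**Proof**: The projections are intervals because $S$ is connected. On $S$, each $g_i$ stays in an interval $[a_i,a_i+B)$, and the $a_i$ are congruent modulo $B$. Put $a=\min_i a_i$. Then $a\le m<a+B$ throughout $S$.

If $a_i>a$, then $g_i\ge a+B>m$ on $S$. So $h_i=g_i\in[a_i,a_i+B)$ on the projection, which by (∗) has at most $3\cdot2^B$ points.

If $a_i=a$, then $h_i\le a+B-1\le m(v)+B-1$ on the projection, which by (∗) has fewer than $2^{m(v)+B+1}$ points.

In both cases (∗) shows that at most $3\cdot2^B$ points of the projection have $h_i\ge a$. Every site of $S$ has at least $k-1$ coordinates of that kind. This gives the bound on $|S|$. □

**Proof** of theorem 2: Apply lemma 4 to one of the following coverings. For $k=1$ use the single region $V$. For $k\ge D+1$ use $D+1$ of the copies and $g(v)=v$, so that the regions are boxes of side at most $2(D+1)\rho$.

For $2\le k\le D$ use the map above. Lemma 6 gives $T(v)\le3D\,2^{B+m(v)}$. By (1) and independence,
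$$\Pr[m(v)\ge\ell]\le\binom D{k-1}(6\cdot2^{-\ell})^{k-1}.$$
Hence $\Pr[T(v)>r]\le2^D(18D\,2^B/r)^{k-1}$. Finally, no region has diameter above $Dn$. □

## 4 A Hard Family

A learner need not treat the copies as separate networks. It may use them jointly to encode anything it likes, and the lower bound must allow for this. Our teacher expresses a label by selecting one coordinate of its data, as in the long code of [BGS98]. We use Ramsey's theorem to make addresses uninformative, much as [NS95] does for processor names.

### 4.1 Architecture and Teacher

Fix a prime $p>D$, and put $G=(\mathbb Z/p)^D$ and $M=4^D|G|$. Elements of $G$ are *labels*. An integer $N$, depending only on $D$, will be chosen in lemma 9. Write $[N]=\{1,\dots,N\}$.

A *cell* is a set $C=u+\{0,1\}^D\subseteq V$, and $u$ is its *corner*. Two cells *meet* if they share a site. The architecture $H$ has three kinds of parts.

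**Addresses.** Each cell $C$ has input bits $z_C(1),\dots,z_C(N)$, placed at its corner. The cell is *addressed to* $\alpha$ when $z_C(\alpha)=1$ and its other bits are 0. An *index* at site $v$ is a tuple $a=(a_C)_{C\ni v}$ with entries in $[N]$.

**Readers.** Each site $v$ has $M$ second-layer nodes called *readers*. A reader $P$ has its own *table* of input bits $X_P(a,s)$, one for each index $a$ at $v$ and each label $s$. For each $a$ it has its own first-layer node, wired to the bits $X_P(a,\cdot)$ and to $z_C(a_C)$ for all $C\ni v$. The reader is wired to these first-layer nodes. The table and the first-layer nodes are placed at $v$.

**Outputs.** A *test* $\tau$ of a cell $C$ consists of two addresses $\alpha<\beta$ for $C$, and one address for each other cell meeting $C$. It gives each $v\in C$ two indices: $a_v^0$, which uses $\alpha$, and $a_v^1$, which uses $\beta$.

There is an output at the corner of $C$ for each test $\tau$ and each injection $\pi$ from $G$ into the readers located in $C$. It is wired to the readers $\pi(s)$ and to their tables. It is also wired to all address bits of the cells meeting $C$, including $C$ itself, *except* $z_C(\alpha)$ and $z_C(\beta)$.

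This family has depth 3 and $\rho=1$, and its $w$ depends only on $D$.

The teacher is determined by $\theta\in G^V$, drawn uniformly. At site $v$, the first-layer node for reader $P$ and index $a$ computes
$$X_P(a,\theta_v)\wedge\bigwedge_{C\ni v}z_C(a_C).$$
Each reader computes the OR of its first-layer nodes.

For an output $(C,\tau,\pi)$, where $C$ has corner $u$, let $E$ be the conjunction of the following conditions:

- the other cells meeting $C$ are addressed as in $\tau$;
- $z_C$ vanishes outside $\{\alpha,\beta\}$;
- for every $s\in G$, if $P=\pi(s)$ is at site $v$, then $X_P(a^0_v,\,s+\theta_v-\theta_u)=0$ and $X_P(a^1_v,\,s+\theta_v-\theta_u)=1$.

The output computes the AND of $E$ and the reader $\pi(\theta_u)$. This is a conjunction of literals of its arguments.

When $E$ holds, its last condition with $s=\theta_u$ makes the reader $\pi(\theta_u)$ equal to $z_C(\beta)$. The teacher's response is therefore
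$$E\wedge z_C(\beta).\tag{2}$$
*This function of the stimulus depends on $\theta$ only through the differences $\theta_v-\theta_u$ inside $C$.*

Call a list of stimuli *exhaustive* if it presents every possible pattern to the inputs of every cone. A cone has at most $b=3^Dw$ inputs. For case (a) of theorem 3, take all stimuli in which the $i$-th input bit at $v$ depends only on $i$ and on $v$ modulo 3. There are at most $2^b$ of them, and they are exhaustive. In case (b), the stimuli fail to be exhaustive with probability at most $wn^D2^b(1-2^{-b})^t$. Choose $c_D$ to make this at most $1/4$.

### 4.2 What a Widened Reader Can Carry

Let $k\le D$ and consider any configuration of $H^{(k)}$ by Boolean functions. Suppose a reader $P$ at $v$ has table $X$, and the cells containing $v$ are addressed according to an index $a$. The copies of $P$ then emit a *message* $\mu_P(X,a)\in\{0,1\}^k$. The function $\mu_P$ is determined by the configuration at site $v$ alone.

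Given a test of a cell containing $v$, say that $P$ *carries* the label $s$ in that test if, for every table $X$,
$$X(a^0_v,s)=0\ \text{ and }\ X(a^1_v,s)=1\quad\Longrightarrow\quad\mu_P(X,a^0_v)\ne\mu_P(X,a^1_v).$$

**Lemma 7** *Suppose the configuration loads the task of teacher $\theta$ on exhaustive stimuli. For every cell $C$ and every test of $C$ there is a $\gamma\in G$ such that, with fewer than $|G|$ exceptions in total, each reader at each $v\in C$ carries $\theta_v+\gamma$.*

**Proof**: Suppose not, and let $u$ be the corner of $C$. For each $s\in G$, at least $|G|$ readers in $C$ fail to carry $s+\theta_v-\theta_u$, where $v$ is the reader's site. So we can greedily choose distinct such readers $\pi(s)$.

Give each $\pi(s)$ a table that witnesses its failure, and address the other cells as in the test. Compare the two stimuli obtained by addressing $C$ to $\alpha$ and to $\beta$. The output belonging to this test and $\pi$ receives identical arguments on both. But $E$ holds on both, so by (2) the required responses are 0 and 1. Both patterns occur on this cone in the task, which is a contradiction. □

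Fix an integer $N_0\ge2$ with $N_0>(D+1)2^D\log_2(N_0+1)$. Suppose each cell $C$ is given a set of addresses $I_C\subseteq[N]$. A test is *admissible* if all its addresses come from these sets. A reader *holds* $s$ if, for some cell containing its site, it carries $s$ in every admissible test of that cell.

**Lemma 8** *If every $I_C$ has size $N_0$, then a reader holds at most $k$ labels.*

**Proof**: Suppose a reader $P$ at $v$ holds distinct labels $s_0,\dots,s_k$, through cells $C_0,\dots,C_k$ that need not be distinct. Let $I=\prod_{C\ni v}I_C$. Consider the $2^{(k+1)|I|}$ tables $X$ that vanish outside $I\times\{s_0,\dots,s_k\}$.

A *$j$-line* is a subset of $I$ obtained by varying only the address of $C_j$, ordered by that address. Any two indices on a $j$-line are the $a_v^0$ and $a_v^1$ of an admissible test of $C_j$.

Fix $X$, a $j$-line and a message. Among the indices on that line that produce that message, the bits $X(a,s_j)$ never show a 0 before a 1. These bits are therefore determined by how many of them equal 1.

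So $X$ can be recovered from the messages $\mu_P(X,a)$ for $a\in I$, together with $(k+1)2^k|I|/N_0$ integers between 0 and $N_0$. Thus
$$2^{(k+1)|I|}\le2^{k|I|}\,(N_0+1)^{(k+1)2^k|I|/N_0}.$$
This says $N_0\le(k+1)2^k\log_2(N_0+1)$, contrary to the choice of $N_0$. □

We use the product Ramsey theorem [GRS90] in the following form. For all $b$, $q$ and $N'$ there is an $N''$ with this property. If $I_0,\dots,I_b$ have size at least $N''$ and $\binom{I_0}{2}\times I_1\times\dots\times I_b$ is coloured with $q$ colours, then there are subsets $I'_i\subseteq I_i$ of size $N'$ such that $\binom{I'_0}{2}\times I'_1\times\dots\times I'_b$ has one colour.

**Lemma 9** *There is an $N$, depending only on $D$, for which the following holds. Take at most $2^D$ teachers $\theta^\epsilon$, each with a configuration of $H^{(k)}$ that loads its task on exhaustive stimuli. Then there are labels $\gamma^\epsilon_C$ such that, whenever the configurations indexed by a set $\mathcal E$ agree at a site $v$,*
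$$\big|\{\theta^\epsilon_v+\gamma^\epsilon_C:\ \epsilon\in\mathcal E,\ C\ni v\}\big|\le k .$$

**Proof**: Colour each test of $C$ by recording, for every $\epsilon$, a label $\gamma$ and a set of exceptional readers supplied by lemma 7. There are at most $(|G|\,2^{2^DM})^{2^D}$ colours, a number independent of $N$ and $n$.

Start with $I_C=[N]$ for all $C$. Split the cells into $3^D$ classes according to their corners modulo 3. No cell meets two members of one class. Treat the classes in turn. For each cell in the current class, use the Ramsey theorem to shrink the address sets of the cells meeting it, so that all its admissible tests have one colour. These operations do not interfere within a class, and later shrinking preserves their effect.

There are only $3^D$ stages. So for some $N$ depending only on $D$ we can finish with all sets of size $N_0$.

Each pair $(\epsilon,C)$ now has one label $\gamma_C^\epsilon$ and one set of fewer than $|G|$ exceptional readers, valid for all admissible tests. At most $4^D$ pairs have $C\ni v$. Since $M=4^D|G|$, some reader at $v$ is exceptional for none of them. Its message function is the same for all $\epsilon\in\mathcal E$, so it holds every label in the displayed set. Apply lemma 8. □

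## 5 Proof of the Lower Bound

The next lemma is an elementary case of the cohomological bound on the genus of a covering [Sch66], a tool brought to algorithmic lower bounds by Smale [Sma87]. We write $e_i$ for the $i$-th unit vector.

**Lemma 10** *Let $1\le k<p$ and let $\Lambda$ be a positive integer. Suppose $\kappa:\mathbb Z^k\to(\mathbb Z/p)^k$ satisfies $\kappa(J+\Lambda e_i)=\kappa(J)+e_i$ for all $J$ and $i$. Then $\kappa$ takes at least $k+1$ values on some cube $J+\{0,1\}^k$.*

**Proof**: Lift $\kappa$ to $f:\mathbb Z^k\to\mathbb Z^k$ satisfying the same relation, by lifting it on $\{0,\dots,\Lambda-1\}^k$ and extending. Divide every unit cube in the standard way into $k!$ simplices of volume $1/k!$, and extend $f$ affinely on each.

The function $f(x)-x/\Lambda$ is periodic. So $f$ induces a map $\mathbb R^k/\Lambda\mathbb Z^k\to\mathbb R^k/\mathbb Z^k$ homotopic to $x\mapsto x/\Lambda$. This map has degree 1, so the Jacobian determinant of $f$ integrates to 1 over $[0,\Lambda]^k$. Equivalently, its values on the simplices in that cube sum to $k!$.

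On a simplex with vertices $J_0,\dots,J_k$, the Jacobian determinant is the integer
$$\pm\det\big(f(J_1)-f(J_0),\dots,f(J_k)-f(J_0)\big).$$
It is divisible by $p$ if two vertices have the same value of $\kappa$. Since $p$ does not divide $k!$, some simplex has $k+1$ distinct values. □

Fix $k\le D$, an integer $r\ge1$ and a site $x$. Define the $k$-dimensional cubes
$$Q_R=\{v\in\mathbb Z^D:\ |v_i-x_i|\le R\text{ for }i\le k,\ \ v_i=x_i\text{ for }i>k\},$$
and assume $Q_{2r}\subseteq V$. The *shell* $\partial Q_R$ consists of the $v\in Q_R$ with $|v_i-x_i|=R$ for some $i$.

For $\epsilon\in\{0,1\}^k$, define a teacher by
$$\theta^\epsilon_v=\theta_v+\sum_{i\le k}\epsilon_i\,\mathbf 1[v_i>x_i]\,e_i .$$
*Run $\epsilon$* is the run of the algorithm on this teacher's task. All $2^k$ runs use the same stimuli and the same random bits.

**Lemma 11** *Suppose the stimuli are exhaustive and all $2^k$ runs succeed. Then for each integer $R$ with $r<R\le2r$, some site of $\partial Q_R$ has settling time greater than $r$ in some run.*

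**Proof**: Suppose instead that every site of $\partial Q_R$ settles by round $r$ in every run.

Flipping $\epsilon_i$ changes the teacher's labels by a constant on each cell whose corner $u$ has $u_i\ne x_i$. By (2), it changes the task only at sites with $u_i=x_i$. A site $v$ with $|v_i-x_i|=R$ cannot detect this within $r$ rounds. We conclude:

> (†) If $v\in Q_R$ and $|v_i-x_i|=R$, then the final configuration at $v$ does not depend on $\epsilon_i$.

We now glue the runs together along their faces. Take the labels $\gamma_C^\epsilon$ from lemma 9. Let $\phi:\mathbb Z\to[-R,R]$ be the zigzag of period $4R$ and slope $\pm1$ with $\phi(0)=-R$ and $\phi(2R)=R$. Fold $\mathbb Z^k$ onto $Q_R$ by
$$\Phi(y)=x+(\phi(y_1),\dots,\phi(y_k),0,\dots,0).$$
For $J\in\mathbb Z^k$, choose a cell $C(J)$ containing $\Phi(J+\{0,1\}^k)$, with the choice depending only on this image. Put $q_i=\lfloor J_i/(2R)\rfloor$ and $\epsilon_i(J)=q_i\bmod2$, and define
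$$\kappa(J)=\gamma^{\epsilon(J)}_{C(J)}+\sum_{i\le k}\lceil q_i/2\rceil\,e_i .$$
Then $\kappa(J+4Re_i)=\kappa(J)+e_i$.

Fix $y\in\mathbb Z^k$, put $v=\Phi(y)$, and let $J$ range over $y-\{0,1\}^k$. Every $C(J)$ contains $v$. The number $q_i$ is the same for all these $J$ unless $2R$ divides $y_i$, and in that case $|v_i-x_i|=R$. So by (†) the runs $\epsilon(J)$ agree at $v$. By lemma 9, the labels
$$s(J)=\theta_v^{\epsilon(J)}+\gamma^{\epsilon(J)}_{C(J)}$$
take at most $k$ values.

Next we check that the difference
$$\kappa(J)-s(J)=-\theta_v+\sum_{i\le k}\Big(\lceil q_i/2\rceil-\epsilon_i(J)\,\mathbf 1[v_i>x_i]\Big)e_i$$
is the same for all these $J$. There are three cases for the coefficient of $e_i$ in the sum.

- If $2R$ does not divide $y_i$, then $q_i$ is constant.
- If $y_i=2R(2j+1)$, then $v_i>x_i$ and $q_i\in\{2j,2j+1\}$. The coefficient is $j$ for both values.
- If $y_i=4Rj$, then $v_i<x_i$ and $q_i\in\{2j-1,2j\}$. The coefficient is again $j$ for both values.

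Thus $\kappa$ takes at most $k$ values on every unit cube. Its projection to the first $k$ coordinates of $G$ contradicts lemma 10. □

**Proof** of theorem 3: Each $\theta^\epsilon$ is uniform on $G^V$ and independent of the stimuli and random bits. So each run is distributed as the run in the theorem. By the union bound, the hypotheses of lemma 11 hold with probability at least
$$1-\tfrac14-2^k\,2^{-D-2}\ge\tfrac12 .$$
When they hold, each of the $r$ disjoint shells $\partial Q_{r+1},\dots,\partial Q_{2r}$ contains a site with $T>r$ in at least one of the $2^k$ runs. Averaging over the runs gives
$$\sum_{v\in Q_{2r}}\Pr[T(v)>r]\ge\frac r{2^{k+1}},\qquad\Pr\big[\max_vT(v)>r\big]\ge\frac1{2^{k+1}}.$$
These bounds hold for every centre $x$ with $Q_{2r}\subseteq V$. Since $4r+1\le5r\le n$, the lattice contains at least
$$\Big\lfloor\frac n{4r+1}\Big\rfloor^k n^{D-k}\ge\frac{n^D}{(10r)^k}$$
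disjoint such cubes. Summing over them proves the theorem. □

## 6 Constants and Message Sizes

The constant in theorem 2 does not depend on the size of the task. With $D+1$ copies the time is at most $2D(D+1)\rho$. When wires have bounded length, $\rho$ is at most proportional to the depth, and so is this time. With $2\le k\le D$ our constant is exponential in $\rho$, and we have not tried to reduce it.

The machine of [Jud92] sends only a fixed amount of data per step. Theorem 3 holds for that machine too, since it is weaker than ours.

When $k\ge D$, the upper bounds in the table also survive, provided the task is binary, $t$ is fixed, and each node has finitely many functions. For $k\ge D+1$ the regions have bounded size. For $k=D\ge2$, lemma 6 gives a region containing $v$ only $O(2^{m(v)})$ sites. For $k=D=1$ the region has $n$ sites. A region $S$ can gather its data and return its answer along a spanning tree in $O(t|S|)$ steps, and each link serves at most $k$ regions. In particular, three copies give constant expected time per processor with bounded messages in dimensions one, two and three.

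## 7 Conclusions

Widening by a fixed factor removes the dependence of communication time on the size of a shallow network. Up to $k=D$, each extra copy gains exactly one power of $r$ in the fraction of unsettled processors that can be guaranteed. The third copy makes the mean bounded in every dimension, and copy $D+1$ removes the tail altogether.

The analysis has limits. The algorithm works in batch mode, and the minimization inside a large region may be computationally expensive. The lower bound concerns Boolean nodes and a purpose-built family whose fan-in, though constant, is enormous. It rules out a better guarantee for shallow networks in general, but a particular architecture may need fewer copies.

Two questions seem worth pursuing. One is whether the lower bound already holds for small regular architectures like that of [Jud92]. The other is whether three copies still give constant expected time when processors have neither coordinates nor shared random bits.
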